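# The Response Time of Manipulation-Resistant Base Fee Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azouvi, Goren, Heimbach and Hicks showed that a minority miner can profit from pushing down the EIP-1559 base fee, and they proposed a mitigation that trades response time for safety. We ask how far this trade-off can be improved. We consider deterministic rules that compute the base fee from past block sizes, under a flat demand whose target base fee is one of $N$ levels spaced one tip apart. A rule is *resistant* if, after every history and over every finite horizon, a miner with a share $p$ of the power gains at most one block's tips by deviating in one block. For every fixed $p>0$, we prove that a resistant rule needs $\Omega(2^{\sqrt{\log N}})$ empty blocks to halve the base fee from a steady state at the top level. The exponent is tight up to a constant factor when tips only cover the miners' costs and $p$ is below an explicit threshold. In that case, we construct a resistant rule that moves from any long-lasting steady state to a new one in $2^{O(\sqrt{\log N})}$ blocks, whereas resistant versions of the proposed mitigation need $\Omega(\sqrt N)$ blocks. Above the threshold, with the same payoffs and large $N$, no resistant rule converges.

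## 1 Introduction

Ethereum prices its block space through the base fee of EIP-1559 [2]. The protocol does not observe demand, so it infers the right price from the sizes of past blocks. These sizes are chosen by miners, who collect the difference whenever the base fee is below what users are willing to pay.

This does no harm if miners care only about the current block [3]. Azouvi, Goren, Heimbach and Hicks [1] showed that it matters once they look ahead. A minority miner can profit from proposing an empty block, and a smaller miner who then finds the base fee too low may prefer to keep it there. As a mitigation, they average past block sizes with geometric weights. They measure its cost by the *response time*, the number of blocks that the base fee needs to follow a sudden change in demand.

Their work leaves open how much response time has to be given up. If the target base fee is one of $N$ levels and miners are honest, binary search finds it in about $\log N$ blocks. (Logarithms are binary.) One might hope that a few confirmations per step would make such a search safe against a small miner.

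This paper shows that they cannot, if deviations are to be deterred after every history and over every finite horizon. Our setting is a flat demand curve with the payoffs of [1]. There, every deterministic rule that reads only block sizes and deters a miner of share $p$ has response time $T$ with
$$T+1\ \ge\ \frac{\sqrt p}{13}\cdot 2^{\sqrt{\log N}}.$$
For fixed $p>0$, this exceeds every power of $\log N$. The rule may have unbounded memory and may move the fee in any direction by any amount. The bound holds even if a gain of one block's tips per deviation is tolerated.

We then show that this unusual growth rate is the right one, under the same tolerance and when tips only cover costs. Suppose a full block pays $1+\Delta$ times as much as a target size block. For each fixed $p<\Delta/(1+\Delta)$, we construct a rule that responds from a long-lasting steady state in $2^{O(\sqrt{\log N})}$ blocks. Averaging rules with nonincreasing weights need $\Omega(\sqrt N)$ blocks. For fixed $p>\Delta/(1+\Delta)$ and large $N$, no rule both deters the miner and converges.

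## 2 Base Fee Update Rules

**General rules.** We normalize the target block size to $1$, so sizes lie in $[0,2]$. A *history* $\sigma$ is a finite sequence of block sizes. We write $\sigma s$ for $\sigma$ followed by a block of size $s$, and $\sigma s^n$ if there are $n$ such blocks. A *rule* is any function that assigns to each history $\sigma$ the base fee $b(\sigma)\ge0$ of the next block.

**Averaging rules.** An *averaging rule* has a parameter $\phi\in(0,1]$ and weights $w_1\ge w_2\ge\dots\ge0$ that sum to one. It sets
$$b[i+1]=b[i]\cdot\Big(1+\phi\sum_{k\ge1}w_k\,(s[i-k+1]-1)\Big).$$
EIP-1559 has $w_1=1$ and $\phi=1/8$. Reducing $\phi$, averaging over a window, and the geometric weights $w_k=(1-q)q^{k-1}$ proposed in [1] all give averaging rules.

## 3 Model and Assumptions

**Demand.** We measure prices in units of the tip $\varepsilon$. The demand is steady and is described by its target base fee $\theta\in\{1,\dots,N\}$, where $N\ge2$. Thus, $N$ plays the role of the ratio $b^*/\varepsilon$ in [1]. We call $\theta$ the *demand level*. Miners know it, but the rule does not. The demand is flat, so an honest block at base fee $b$ has size
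$$s_\theta(b)=2\ \text{ if } b<\theta,\qquad s_\theta(b)=1\ \text{ if } b=\theta,\qquad s_\theta(b)=0\ \text{ if } b>\theta .$$
Honest miners likewise fill the block at a lowered base fee in the analysis and simulations of [1].

**Payoffs.** A miner who collaborates with users receives the gap between $\theta$ and the base fee. As in [1], a factor $\Delta\in[0,1]$ scales what she earns from the second half of a block. Let $f(s)=\min\{s,1\}+\Delta(s-1)^+$. A block of size $s$ pays
$$u_\theta(b,s)=f(s)\,(\theta-b)+e_\theta(b,s),\qquad 0\le e_\theta(b,s)\le2 .$$
The term $e$ is the profit from ordinary tips. The payoffs of [1] have this form for all values of their parameters $\alpha$ and $\Delta$. We extend them to $b>\theta$, where a miner who includes transactions must cover the shortfall.

Our main lower bound holds for every choice of $e$. The other results use *net payoffs*, $e\equiv0$, in which tips just cover the miner's costs, as EIP-1559 intends [3].

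We call $\rho(\theta,b)=(\theta-b)^+$ the *rent* of a block. An honest block pays $1+\Delta$ times its rent, plus the term $e$.

**Miners.** Miner $X$ proposes each block independently with probability $p\in(0,1]$, and the other miners are honest. Let $U_k(\sigma,\theta)$ be the total payoff of the $k$ blocks after $\sigma$ when all of them are honest. Miner $X$ expects to receive $p\,U_k(\sigma,\theta)$ of it.

**Resistance.** A rule is *$p$-resistant* if, for every history $\sigma$, level $\theta$, horizon $k\ge0$ and size $s$,
$$u_\theta(b,s)+p\,U_k(\sigma s,\theta)\ \le\ u_\theta(b,s^h)+p\,U_k(\sigma s^h,\theta)+1, \tag{1}$$
where $b=b(\sigma)$ and $s^h=s_\theta(b)$.

The last term tolerates a gain equal to the tips of one target size block. Hence, our lower bounds also cover rules that tolerate no gain. By telescoping (1), a strategy that deviates repeatedly gains at most this much per deviating block in expectation.

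We quantify over histories because past demand may have been arbitrary, and because $X$ may follow another attacker, as in [1, Section 5]. We quantify over horizons because the protocol does not know how far a miner looks ahead. The case $k=0$ is the myopic miner of [3].

**Steady state and response time.** A history $\sigma$ is *steady at* $\theta$ if $b(\sigma1^n)=\theta$ for all $n\ge0$. A rule *converges* if, from every history and for every level $\theta$, honest mining reaches a history that is steady at $\theta$.

A converging rule has *response time* at most $T$ if this takes at most $T$ blocks from every long-lasting steady state. Formally, it must do so from $\sigma1^n$ for every steady $\sigma$, all sufficiently large $n$, and every new level $\theta$.

## 4 A Lower Bound for Every Rule

**Why binary search fails.** Suppose that a rule posts the fee $N/2$, and then posts $N/4$ after an empty block or $3N/4$ after a full one. If $\theta$ is just above $N/2$, an empty block costs $X$ almost nothing. It earns her about $pN/4$ or more in the next block. The rule could compensate her by offering a cheap block after a full one. However, too generous a compensation would attract a full block when $\theta$ is just below $N/2$.

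**The general obstacle.** Neighboring levels can only be told apart at a fee where both lies are cheap. We show that they must therefore receive almost the same rent in every later block. So, whenever a rule tests a fee far below $\theta$, it has to post nearly the same fee under level $\theta+1$, even if it learns nothing there.

This obligation spreads upward through the levels. It weakens only slightly at each boundary between two levels that the rule has already separated. Consequently, what a rule has learned limits how much more it can test. We prove that doubling the time from $\tau$ to $2\tau$ multiplies the number of distinguishable levels by at most $20\tau^2/p$. For binary search, doubling the time squares this number.

**Theorem 1.** *Consider a $p$-resistant rule, for any $\Delta\in[0,1]$ and any tip term $e$, and an integer $d\ge1$. Suppose that one of the following holds.*

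*(a) For some history $\sigma$ and $d$ different levels $\theta$, the base fee equals $\theta$ after $T$ honest blocks following $\sigma$.*

*(b) For some history $\sigma$ that is steady at a level $\theta_0>d$, we have $b(\sigma0^T)\le\theta_0-d$.*

*Then*
$$T+1\ \ge\ \frac{\sqrt p}{13}\cdot2^{\sqrt{\log d}} .$$

*Proof.* See Appendix A. ∎

Part (a) with $d=N$ bounds the response time. Part (b) does not assume that the rule converges. It counts the consecutive empty blocks needed to lower the base fee, which is the downward version of the measure used in [1, Section 6].

## 5 Miners Who Keep the Base Fee Low

For a large miner, even a slow response does not help. Theorem 2 of [1] gives the share above which a miner prefers to keep an already lowered EIP-1559 base fee low. As $\varepsilon/b^*\to0$, that share tends to $\Delta/(1+\Delta)$, which does not depend on $\phi$. The same deviation works against every converging rule, since a target size block hides a rise in demand for one more block.

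**Theorem 2.** *Under net payoffs, if $p(1+\Delta)>\Delta+\frac1{N-1}$, then no $p$-resistant rule converges.*

*Proof.* See Appendix A. ∎

For $\Delta=1$ the limiting threshold is $1/2$. The next section shows that every share below $\Delta/(1+\Delta)$ can be resisted.

## 6 Possible Mitigations

We first note that averaging rules are far from the bound of Theorem 1.

**Theorem 3.** *Under net payoffs, consider a $p$-resistant averaging rule started at base fee $N$, with all earlier blocks at target size. If $T$ empty blocks lower the base fee by $d$, then $T\ge\sqrt{pd}$.*

*Proof.* See Appendix A. ∎

We now build a faster rule. Fix $0<p<\Delta/(1+\Delta)$ and set
$$\eta=\min\Big\{1,\frac{\Delta}{p(1+\Delta)}-1\Big\},\qquad \ell=\ln(N+1),\qquad J=\big\lceil\sqrt{3\log N}\,\big\rceil,$$
$$K=\lceil N^{1/J}\rceil,\qquad r=\big\lceil (J+1)K(K+1)\ell^2/\eta\big\rceil .$$
Note that $\ell\ge1$, $K\ge2$ and $K^J\ge N$.

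### 6.1 Searching for the Demand Level

**Probes.** A *slot* is one block, for which the rule posts a fee. The slot reads *yes* if the block has size at least $1$, and *no* otherwise. An honest block at fee $b$ thus reads yes exactly when $\theta\ge b$. An *idle* slot posts $N+1$ and ignores the reading.

A *probe at $m$* lasts $r$ slots. It posts $m$ until it reads yes, and idles for the remaining slots. The slots in which a probe posts $m$ are called *tests*. Repeating a rejected price is an idea of Mohri and Muñoz Medina [10]. We additionally let each no move the final estimate by a small amount, so that no single no is decisive.

**Fading.** For $m\ge0$ and $\gamma\in[0,1]$, let
$$\operatorname{fade}(m,\gamma)=m+(N+1)^{1-\gamma}-1 .$$
This fee yields no rent at $\gamma=0$ and equals $m$ at $\gamma=1$. It lets the rule introduce a low fee gradually.

**The search.** Fix a spacing $h\in(0,1]$. The procedure $S_j(a)$ works on the *grid* $a,\,a-h,\,\dots,\,a-(K^j-1)h$, which will always lie in $(0,N+1]$. It returns a real number in $[0,K^j]$ that estimates how many grid points exceed $\theta$. It lasts exactly $D_j$ slots, where
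$$D_0=r,\qquad D_{j+1}=2D_j+(K-1)r .$$

$S_0(a)$ probes at $a$. If the probe reads no $c$ times, it returns $c/r$.

$S_{j+1}(a)$ divides its grid into $K$ segments of $R=K^j$ points. Segment $i\in\{0,\dots,K-1\}$ has top $a_i=a-iRh$ and bottom $m_i=a_i-(R-1)h$. The procedure begins with the *first call* $y_0\leftarrow S_j(a_0)$. If $y_0=R$, it continues with two steps.

1. *Selection.* Spend a group of $r$ slots on each $i=1,\dots,K-1$. If no probe of this step has read yes so far, probe at $m_i$. Otherwise, post $m_i$ once, ignore the reading, and idle for $r-1$ slots.
2. *Refinement.* If the probe at $m_i$ read yes after reading no $c<r$ times, make the *second call* $y_1\leftarrow S_j(a_i)$ and return
$$iR+y_1+\frac cr\,(R-y_1).$$
If no probe read yes, idle for $D_j$ slots and return $KR$.

If $y_0<R$, it runs the following step instead.

3. *Decoy.* Let $\gamma=y_0/R$ and ignore all readings. For each $i=1,\dots,K-1$, post $\operatorname{fade}(m_i,\gamma)$ and idle for $r-1$ slots. Then post $\operatorname{fade}(a_1,\gamma)$, idle for $D_j-1$ slots, and return $y_0$.

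The decoy learns nothing. It pays the rents that Section 4 shows to be necessary, and it uses the first call to phase them in across the top segment. In this way, a range that is $K$ times larger costs only two recursive calls.

### 6.2 The Update Rule

**Relocation.** The rule keeps an *anchor* $A\in[1,N]$. A *relocation* from $A$ lasts $2D_J$ slots. It first runs $y\leftarrow S_J(A)$ with spacing $h=A/K^J$. It then runs $y'\leftarrow S_J(N+1)$ with spacing $h'=(N+1-A)/K^J$. Its result is
$$A'=\min\{N,\ N+2-hy-h'y'\}\in[1,N].$$

**Checks.** A relocation pays rents, so a miner must not be able to trigger one repeatedly. The rule therefore keeps a counter $\lambda\in\{0,\dots,\Lambda\}$, where $\Lambda=2rD_J$. It starts in state $(A,\lambda)=(N,0)$. In state $(A,\lambda)$ it performs a *check*, that is, it posts $A$ and observes the size $s$.

- If $s=1$, it moves to $(A,\min\{\lambda+1,\Lambda\})$.
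- If $s\ne1$ and $\lambda=\Lambda$, it runs a relocation and moves to $(A',0)$.
- If $s\ne1$ and $\lambda=tr+\mu<\Lambda$ with $0\le\mu<r$, it runs a *partial relocation*. This consists of the first $t$ slots of a relocation and one further slot whose reading is ignored. That slot posts $\operatorname{fade}(m,\mu/r)$, where $m$ is the fee that the relocation would post next. The rule then moves to $(N,0)$ if $s>1$, and to $(\max\{1,\lceil A\rceil-1\},0)$ if $s<1$.

**Theorem 4.** *Under net payoffs and for $0<p<\Delta/(1+\Delta)$, this rule is $p'$-resistant for every $p'\in(0,p]$. It converges, and its response time is at most*
$$2D_J+3=O\Big(\eta^{-1}(\log N)^{5/2}\,2^{\sqrt{12\log N}}\Big).$$

*Proof.* See Appendix B. ∎

Theorems 1 and 4 together give our tight bound.

**Corollary 5.** *Under net payoffs and for fixed $\Delta\in(0,1]$ and $0<p<\Delta/(1+\Delta)$, the smallest response time of a $p$-resistant rule is $2^{\Theta(\sqrt{\log N})}$.*

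## 7 Discussion

**Small and large miners.** Below the threshold, a fixed share $p$ affects our two bounds only through constant factors. For $\Delta=1$, the optimal response time is $2^{\Theta(\sqrt{\log N})}$ against both a 1% miner and a 49% miner.

**Scope of the lower bound.** The proof compares two consecutive horizons to isolate the rent of a single block. It therefore does not cover rules that only deter miners with one known discount factor. Neither does it cover randomized rules, or rules that read bids. The bound is asymptotic, and it gives no restriction at the ratio $b^*/\varepsilon=25$ used in the examples of [1].

**Scope of the construction.** The rule of Section 6 shows that Theorem 1 is tight, and we do not propose it for deployment. It relies on noiseless demand and leaves many blocks empty while it searches. Its fast response also needs a full counter. For fixed $p$ and $\Delta$, the counter refills in $\Lambda=2^{O(\sqrt{\log N})}$ steady blocks. If demand changes again before then, our proof only guarantees convergence within $O(N+D_J)$ blocks.

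## 8 Related work

**Non-myopic miners.** Roughgarden [3] proves incentive guarantees for myopic miners and discusses cartels that drive the base fee down. Hougaard and Pourpouneh [4] and Azouvi et al. [1] show that a minority can profit. The latter work is closest to ours. From it we take the payoffs, the deviation behind Theorem 2, and the question of response time. These works analyze particular update rules, whereas Theorem 1 applies to all deterministic functions of the block sizes.

**Choosing the update rule.** Leonardos et al. [5] relate the adjustment parameter to stability, and Ferreira et al. [6] design alternative updates for myopic miners. Babaioff and Nisan [7] prove welfare guarantees and lower bounds with patient bidders. Berger, Felten and Fritsch [8] choose parameters that make sustained overuse expensive. We are not aware of an earlier superlogarithmic lower bound on response time that follows from miners' incentives and holds for general rules.

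**Learning from a strategic agent.** Amin, Rostamizadeh and Syed [9], Mohri and Muñoz Medina [10], and Drutsa [11] study a seller who posts prices to a discounting buyer. Haghtalab et al. [12] handle more general discounting agents by delaying the use of their answers. These works minimize regret and exploit the agent's impatience, which permits searches with a polylogarithmic number of rounds for a fixed discount factor. Our miner need not be impatient, but she controls only a share of the answers. Echenique and Prasad [13] study incentive compatible active learning and point out that naive binary search is manipulable. The comparison of neighboring types in Lemma 6 is a standard technique of mechanism design [14]. The counting argument of Lemmas 7 and 8 and the decoy recursion are, to our knowledge, new.

## 9 Conclusion and Future Work

We showed that a deterministic rule that reads only block sizes cannot respond in polylogarithmic time if it has to deter a miner of fixed share after every history and over every horizon. With flat demand, net payoffs and a tolerance of one block's tips, the optimal response time is $2^{\Theta(\sqrt{\log N})}$ for every fixed share below $\Delta/(1+\Delta)$.

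Our bounds place the constant in the exponent between $1$ and $\sqrt{12}$, and its value is open. It is also open whether the same speed is possible from every history rather than only from a long-lasting steady state, and whether public randomness allows a polylogarithmic response.

## A Omitted Proofs

### A.1 Proof of Theorem 1

Fix a $p$-resistant rule. Given a history $\sigma$, let $b_t(\theta)$ be the base fee of the $t$-th block after $\sigma$ under honest mining at level $\theta$. Let $\rho_t(\theta)=\rho(\theta,b_t(\theta))$.

**Lemma 6.** *For every $\sigma$, $t\ge1$ and $\theta<N$, we have $|\rho_t(\theta+1)-\rho_t(\theta)|\le 18t/p-1$.*

*Proof.* We first show by induction on $k$ that, for all histories $\sigma$,
$$|U_k(\sigma,\theta+1)-U_k(\sigma,\theta)|\le 9k/p. \tag{2}$$
The case $k=0$ is trivial. For the step, let $b=b(\sigma)$, $s=s_\theta(b)$ and $s'=s_{\theta+1}(b)$. The honest payoffs of the first block differ by at most $(1+\Delta)+2\le4$. As $4+5/p\le9/p$, it suffices to show that
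$$Z=U_k(\sigma s',\theta+1)-U_k(\sigma s,\theta)$$
satisfies $|Z|\le(9k+5)/p$.

If $s=s'$, this follows from the induction hypothesis. Otherwise, $\theta\le b\le\theta+1$. At either level, changing the size of this block then loses at most $f(2)+2\le4$. Hence, (1) gives
$$U_k(\sigma s',\theta)\le U_k(\sigma s,\theta)+5/p,\qquad U_k(\sigma s,\theta+1)\le U_k(\sigma s',\theta+1)+5/p .$$
The first inequality and the hypothesis at $\sigma s'$ give $Z\le(9k+5)/p$. The second inequality and the hypothesis at $\sigma s$ give $Z\ge-(9k+5)/p$. This proves (2).

The payoff of block $t$ is $U_t-U_{t-1}$. By (2), it differs between the two levels by at most $9(2t-1)/p$. It equals $(1+\Delta)\rho_t$ plus a term in $[0,2]$. So the rents differ by at most $9(2t-1)/p+2\le18t/p-1$. ∎

Let $g(\tau)$ be the maximum, over all histories $\sigma$, of the number of different sequences of $\tau$ honest block sizes that the $N$ levels produce after $\sigma$. The function $g$ is nondecreasing, with $g(0)=1$ and $g(1)\le3$.

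Given $\sigma$ and $t$, let $v_t$ be the largest level $\theta$ with $b_t(\theta)\ge\theta$, or $0$ if there is none. Define the *exceptional* levels
$$E_t=\{\theta\le v_t:\ b_t(\theta)\le\theta\}.$$
For $\theta\notin E_t$, block $t$ is empty if $\theta\le v_t$ and full if $\theta>v_t$.

**Lemma 7.** *For every $\sigma$ and $\tau\ge1$, we have $|E_1\cup\dots\cup E_\tau|\le(18\tau^2/p)\,g(\tau)$.*

*Proof.* Fix $t\le\tau$. If $v_t=0$, then $E_t$ is empty, so assume $v_t\ge1$. Let $L=18t/p-1$. Call $\theta$ a *cut* if levels $\theta$ and $\theta+1$ produce different sequences of sizes in the first $t-1$ blocks. At any fee, the honest size is nondecreasing in the level. By induction over the blocks, the levels that share a sequence form an interval. So the number $n$ of cuts satisfies $n+1\le g(t-1)$.

Consider the increments $\rho_t(\theta+1)-\rho_t(\theta)$ for $1\le\theta<v_t$. Their sum is $\rho_t(v_t)-\rho_t(1)\le0$, because $\rho_t(v_t)=0$. At a cut, the increment is at least $-L$ by Lemma 6. If $\theta$ is not a cut, both levels face the same fee. The increment is then nonnegative, and it equals $1$ if $\theta\in E_t$.

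Thus, at most $Ln$ elements of $E_t$ below $v_t$ are not cuts. Adding the cuts and $v_t$ itself gives
$$|E_t|\le Ln+n+1\le(L+1)(n+1)\le(18\tau/p)\,g(\tau).$$
Summing over $t\le\tau$ proves the lemma. ∎

**Lemma 8.** *For every $\tau\ge1$, we have $g(2\tau)\le(20\tau^2/p)\,g(\tau)$.*

*Proof.* Fix $\sigma$ and let $E=E_1\cup\dots\cup E_\tau$. The levels in $E$ produce at most $|E|$ sequences of length $2\tau$.

For a level outside $E$, the first $\tau$ sizes are determined by its position relative to $v_1,\dots,v_\tau$. These levels therefore produce at most $\tau+1$ sequences of length $\tau$. Each such sequence extends $\sigma$ to a new history, which has at most $g(\tau)$ honest continuations of length $\tau$. By Lemma 7, the total is at most
$$(18\tau^2/p+\tau+1)\,g(\tau)\le(20\tau^2/p)\,g(\tau).\qquad∎$$

*Proof of Theorem 1.* Let $G(m)=3\,(20/p)^m\,2^{m(m-1)}$. Then $G(0)=3$ and $G(m+1)=(20\cdot4^m/p)\,G(m)$, so Lemma 8 gives $g(2^m)\le G(m)$. Let $\kappa=\frac12\log(10/p)$. Since $\kappa^2>\log3$,
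$$G(m)=3\cdot2^{m^2+2\kappa m}\le2^{(m+\kappa)^2}.$$
Now set $m=\lceil\log(T+1)\rceil$ and $\tau=2^m$. We claim that $d\le G(m+1)$ in both cases.

In case (a), the $d$ levels lead to different fees and hence produce different sequences of $T$ sizes. So $d\le g(T)\le G(m)$.

In case (b), the rule remains resistant when we discard the levels above $\theta_0$, so we may assume $\theta_0=N$. Since $\sigma$ is steady at $N$, we have $v_t=N$ for all $t$. A level $\theta\notin E_1\cup\dots\cup E_\tau$ thus has $b_t(\theta)>\theta$ for all $t\le\tau$. It produces only empty blocks, and therefore
$$\theta<b_{T+1}(\theta)=b(\sigma0^T)\le N-d.$$
So all levels from $N-d$ to $N$ are exceptional. Lemma 7 gives $d\le(18\cdot4^m/p)\,G(m)\le G(m+1)$.

The claim yields $\sqrt{\log d}\le m+1+\kappa$. As $2^{m+1}<4(T+1)$, we obtain
$$2^{\sqrt{\log d}}\le4\sqrt{10/p}\;(T+1)\le\frac{13}{\sqrt p}\,(T+1).\qquad∎$$

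### A.2 Proof of Theorem 2

Suppose that a $p$-resistant rule converges. Then it has a history $\sigma$ that is steady at $1$. Let $\sigma_n=\sigma1^n$, take the level $\theta=N$, and write $x=N-1$. After $\sigma_n$, an honest block pays $(1+\Delta)x$ and a target size block pays $x$. So (1) reads
$$x+p\,U_k(\sigma_{n+1},N)\le(1+\Delta)x+p\big(U_{k+1}(\sigma_n,N)-(1+\Delta)x\big)+1 .$$
Equivalently, $p\,U_{k+1}(\sigma_n,N)\ge p\,U_k(\sigma_{n+1},N)+\delta$, where $\delta=(p(1+\Delta)-\Delta)x-1>0$. By induction, $p\,U_k(\sigma,N)\ge k\delta$ for all $k$.

However, honest mining at level $N$ eventually reaches a steady state, where net payoffs are zero. So $U_k(\sigma,N)$ is bounded, a contradiction. ∎

### A.3 Proof of Theorem 3

Take $\theta=N$. One empty block lowers the fee by $N\phi w_1$. Thus, (1) with $k=1$ gives $p(1+\Delta)N\phi w_1\le1$. The $i$-th consecutive empty block lowers the fee by at most $N\phi(w_1+\dots+w_i)\le i/p$. Therefore $d\le T(T+1)/(2p)\le T^2/p$. ∎

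## B Analysis of the Rule of Section 6

### B.1 The Search

**Lemma 9.** *For $m\ge0$ and $0\le\gamma\le\gamma'\le1$,*
$$0\le\rho(\theta,\operatorname{fade}(m,\gamma'))-\rho(\theta,\operatorname{fade}(m,\gamma))\le\ell\,(\gamma'-\gamma)\,(\rho(\theta,m)+1).$$

*Proof.* The rent is continuous and nondecreasing in $\gamma$. Where it is positive, we have $(N+1)^{1-\gamma}<\theta-m+1$, and its derivative is $\ell\,(N+1)^{1-\gamma}$. ∎

Three facts hold for arbitrary readings, directly by induction. The first slot of $S_j(a)$ posts $a$. Every test is at a grid point. No fee is below the lowest grid point.

**Lemma 10.** *Suppose that all readings in a run of $S_j(a)$ are honest.*

*(i) It returns the number of grid points that exceed $\theta$.*

*(ii) If $\theta\ge a$, every slot after the first has rent zero.*

*(iii) Every slot has rent at most $(K+1)\,\ell\,(|\theta-a|+1)$.*

*Proof.* We use induction on $j$. All claims are clear for $S_0$, so consider $S_{j+1}$.

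(i) If $\theta\ge m_0$, then $y_0<R$ is the correct count. Otherwise $y_0=R$, and the first $i$ with $\theta\ge m_i$ is selected with $c=0$. The result $iR+y_1$ is then correct. If there is no such $i$, the result $KR$ is correct.

(ii) The first call satisfies (ii) and returns $0$. The decoy then has $\gamma=0$ and yields no rent.

(iii) By (ii), we may assume $x=a-\theta>0$. The first call is covered by induction, and $y_0h\le x+1$ by (i). The rent at any grid point is at most $KRh$. If $y_0=R$, this is at most $K(x+1)$. If $y_0<R$, Lemma 9 bounds each rent of the decoy by $\ell\,(y_0/R)(KRh+1)\le\ell\,(K(x+1)+1)$. ∎

The next lemma bounds the effect of one false reading. Consider a run of $S_j(a)$, with arbitrary readings so far, that has reached a test at fee $b$. In continuation $H$ this test has the honest reading, and in continuation $F$ it has the false one. All later readings are honest in both. Let $y^H$ and $y^F$ be the returned values. The *excess* is the sum, over the later slots of the run, of $(\text{rent in }F-\text{rent in }H)^+$.

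**Lemma 11.** *Let $x=|\theta-b|$.*

*(a) If $\theta<b$, the excess is zero and $y^F\le y^H$.*

*(b) If $\theta\ge b$, the excess is at most $\big(1+jK(K+1)\ell/r\big)(x+1)$, and*
$$y^F-y^H\le\min\{K^j,\ x/h+1\}/r .$$

*Proof.* We use induction on $j$. In $S_0$ with $\theta<b$, there are no rents and $y^H=1$. In $S_0$ with $\theta\ge b$, continuation $F$ has at most one more test, of rent $x$, and $y^F=y^H+1/r$. For $S_{j+1}$, let $R=K^j$. We distinguish where the test lies.

**Case 1: in the first call.**

(a) By induction, the first call has no excess and $y_0^F\le y_0^H$. If these values are equal, the rest of the two runs is identical. Otherwise, $F$ runs the decoy. If $H$ also runs the decoy, it does so with a larger $\gamma$, and both claims follow.

It remains to consider $y_0^H=R$. Then $y^H\ge R>y^F$. In the first slot of group $i$, continuation $H$ posts $m_i$, which is at most the fee in $F$. The only other slot in which $F$ can have a rent posts $\operatorname{fade}(a_1,\gamma)\ge a_1$. If $H$ makes a second call, it posts some $a_i\le a_1$ in that slot. If it does not, then $\theta<m_{K-1}\le a_1$, and $F$ has no rent there. So the excess is zero.

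(b) Here $\theta\ge b\ge m_0>a_1$. Suppose that the first call returns $R$ in one of the continuations. Then the probe at $m_1$ reads yes at once, and each $m_i$ with $i\ge1$ is posted exactly once. By Lemma 10, the second call posts $a_1$, has no further rent, and returns $0$. The rents and the returned value are thus those of a decoy with $\gamma=1$.

We may therefore treat both continuations as running the decoy with $\gamma=y_0/R$ and returning $y_0$. The bound on $y^F-y^H$ follows by induction, and so does
$$\gamma^F-\gamma^H\le\frac1r\min\Big\{1,\frac{x/h+1}{R}\Big\}.$$
The decoy fades $K$ grid points $m$, each with $\rho(\theta,m)+1\le(x+1)+KRh$. We apply Lemma 9, using the first term of the minimum for $x+1$ and the second for $KRh$. The decoy adds an excess of at most
$$\frac{K\ell}{r}\big((x+1)+K(x+h)\big)\le\frac{K(K+1)\ell}{r}\,(x+1).$$
Adding the excess of the first call gives the claim.

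**Case 2: in the selection.** The test belongs to the probe at $b=m_i$, which has so far read no $c<r$ times.

(a) Continuation $F$ selects segment $i$, so $y^F\le(i+1)R$. In $H$ the probe reads no to its end, so $y^H\ge(i+1)R$. During the rest of the selection, $F$ idles except in the first slot of each later group, where $H$ posts the same fee. The second call of $F$ only posts fees of at least $m_i>\theta$. So the excess is zero.

(b) Continuation $H$ selects segment $i$ and obtains some $y_1$. By Lemma 10(i), $R-y_1$ is the number of points of that segment that are at most $\theta$. Hence, $R-y_1\le\min\{R,x/h+1\}$. It suffices to show that $y^F-y^H=(R-y_1)/r$ and that the excess is at most $x+1$.

If $c+1<r$, then $F$ makes one more test at $b$, of rent $x$, and reads yes. All other fees agree, and $c$ is replaced by $c+1$ in the returned value. Both statements follow.

If $c+1=r$, then $y^H=(i+1)R-(R-y_1)/r$. For $i=K-1$, continuation $F$ idles and returns $(i+1)R$. For $i<K-1$, its next probe reads yes at once, so the remaining selection posts the same fees as in $H$. Its second call is $S_j(a_{i+1})$ with $a_{i+1}=b-h$. By Lemma 10, this call has total rent $x+h\le x+1$ and returns $0$. Again $y^F=(i+1)R$, and both statements follow.

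**Case 3: in the second call.** No slots follow this call, and the returned value is an affine function of $y_1$ with slope in $[0,1]$. Both claims follow by induction. ∎

### B.2 Proof of Theorem 4

We start with two observations about honest mining.

**(O1)** *Suppose that a check at $A\ne\theta$ and the full or partial relocation after it are honest. Then the new anchor is at least $\theta$. After a full relocation, it lies in $[\theta,\theta+1]$.*

After a partial relocation with $\theta>A$, the new anchor is $N$. With $\theta<A$, it is $\lceil A\rceil-1\ge\theta$, since $\theta$ is an integer.

For a full relocation we use Lemma 10(i). If $\theta\le A$, then $h'y'=N+1-A$ and $y=\lceil(A-\theta)/h\rceil$. If $\theta>A$, then $y=0$ and $y'=\lceil(N+1-\theta)/h'\rceil$. Both spacings are at most $1$, so in both cases
$$N+1-\theta\le hy+h'y'<N+2-\theta.$$
This gives $A'\in[\theta,\theta+1]$.

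**(O2)** *Under honest mining from state $(A,0)$, only the first block can have a rent, and this rent is $(\theta-A)^+$. The anchor equals $\theta$ within $2N$ blocks.*

At $\lambda=0$, a partial relocation is a single slot faded with $\gamma=0$, which has no rent. By (O1), all later anchors are at least $\theta$. After at most one jump to $N$, the anchor moves to the next lower integer every two blocks until it reaches $\theta$.

**Convergence and response time.** Every state $(\theta,\lambda)$ is steady at $\theta$. From any history, honest mining reaches such a state or a state with $\lambda=0$ within $2D_J+1$ blocks. So the rule converges by (O2).

After sufficiently many target size blocks, the rule is in a state $(A,\Lambda)$. If $\theta\ne A$, one check and one relocation lead to an anchor in $[\theta,\theta+1]$ by (O1). At most two more blocks lead to the anchor $\theta$. The response time is therefore at most $2D_J+3$. The stated estimate follows from
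$$D_J\le2^JKr,\qquad 2^J\le2\cdot2^{\sqrt{3\log N}},\qquad K^3\le8\cdot2^{\sqrt{3\log N}},\qquad r=O(JK^2\ell^2/\eta).$$

**Resistance.** Fix a history, a level $\theta$, and a deviation in a block with fee $b$. Let $x=|\theta-b|$. The honest size maximizes the net payoff of this block. So a deviation can only help if it changes a reading that the rule uses. This is either the reading of a test or the sign of $s-1$ in a check.

Such a deviation loses at least $\Delta x$ in the current block. Indeed, for $\theta>b$ it needs $s\le1$ in place of $2$, and for $\theta<b$ it needs $s\ge1$ in place of $0$.

We claim that, over every horizon, it raises the total rent of the later blocks by at most
$$(1+\eta)(x+1). \tag{3}$$
Since $p(1+\Delta)(1+\eta)\le\Delta$, a miner with share at most $p$ then gains at most $\Delta(x+1)-\Delta x\le1$. This is (1), so it remains to prove (3).

*A test in a full relocation.* The other search of the relocation is unaffected. By Lemma 11, the excess within the relocation is at most $(1+JK(K+1)\ell/r)(x+1)$, and the new anchor falls by at most $(x+1)/r$. By (O2), the only rent after the relocation occurs in the next block, and it rises by at most $(x+1)/r$. Since $JK(K+1)\ell+1\le\eta r$, we obtain (3).

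*A test in a partial relocation.* The duration of the partial relocation and the state after it do not depend on this reading. Cutting the run short does not increase the excess. Fading the last slot replaces its rent $\rho$ by $(\rho-z)^+$, with the same $z\ge0$ in both continuations. This does not increase the excess either. So Lemma 11 gives (3).

*A check with $\theta=A$.* The deviation starts a full or partial relocation. Its first search has no rent by Lemma 10(ii), and its second search only posts fees above $A$. After a full relocation, the new anchor is at least $\theta$ by the computation in (O1). After a partial one, it is at least $A-1$. By (O2), the total rent is at most $1$.

*A check with $\theta\ne A$, where $s-1$ has the wrong nonzero sign.* The same full or partial relocation follows as under honest mining. If it is full, nothing changes. If it is partial, the new anchor is at least $A-1$. By (O2), this adds a rent of at most $x+1$.

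*A check with $\theta\ne A$, where $s=1$.* The deviation inserts one more check, of rent at most $x$. It also delays the full or partial relocation by one block and raises the counter by at most one. By (O1) and (O2), neither continuation has any rent after that relocation. Since rents are nonnegative, the delay does not increase the total over any horizon.

It remains to compare the counter values $\lambda=tr+\mu<\Lambda$ and $\lambda+1$. A slot that is run normally has the same rent as one faded with $\gamma=1$. An omitted slot has the same rent as one faded with $\gamma=0$. So the two sequences of rents differ only in slot $t+1$, where $\gamma$ grows by $1/r$.

Before fading, this slot has rent at most $(K+1)\ell(x+1)$. For the first search this is Lemma 10(iii), and for the second it holds because all fees exceed $A$. By Lemma 9, the rent grows by at most
$$\frac{(K+2)\ell^2}{r}\,(x+1)\le\eta\,(x+1).$$
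Together with the inserted check, this gives (3) and completes the proof. ∎
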